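\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\ot}{\,\tilde\otimes\,}
\newcommand{\op}{\mathrm{op}}
\newcommand{\pto}{\stackrel{p}{\to}}
\newcommand{\dto}{\stackrel{d}{\to}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Testing Covariance Separability with Exact Level under All Matrix Elliptical Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monte Carlo tests of covariance separability for high-dimensional matrix data have exact level when the sampling law is known up to the two covariance factors. We show that this knowledge is unnecessary. We construct a randomized test whose null distribution is exactly binomial, in every dimension and for every sample size, under all centered matrix elliptical laws. No moments are needed, and all matrix-$t$ laws are covered. The test also attains the minimax power of the Gaussian problem with known factors, including the sharp constant. This holds uniformly over Gaussian and vector elliptical alternatives whose separably whitened scatter is well conditioned, for $N$ observations of size $p\times q$ with $q\le p$, $q/\log p\to\infty$ and $Nq/p\to\infty$. The factors are arbitrary, and no convergence of an estimator is assumed. The construction rests on a sign symmetry of the residual from regressing one block of columns on another. The same symmetry gives a simple sign-flip test with exact level and, with suitable tuning, the optimal detection rate.
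\end{abstract}

\section{Introduction}

Spectrograms, space-time fields and multichannel recordings produce samples of matrices $X_1,\ldots,X_N\in\R^{p\times q}$. The covariance $\Sigma$ of such a matrix has of order $p^2q^2$ free entries. It is therefore often assumed to be separable, $\Sigma=\Sigma_1\ot\Sigma_2$, with one factor for the rows and one for the columns. The assumption is restrictive and should be tested, usually with far too few observations to estimate $\Sigma$ itself.

\citet{masak} and \citet{sung} whiten the data by the separable maximum likelihood estimator and then test for sphericity. Monte Carlo calibration gives exact level, provided that the sampling law is known up to $\Sigma_1$ and $\Sigma_2$. If it is not, a rejection may be due to heavy tails alone. \citet{masak} respond with an angular test, which rescales each whitened observation to unit norm. They leave three difficulties open. The level still depends on the sampling law. The consistency theory assumes, without proof, that the estimator converges under the alternative. And that theory is confined to $pq\asymp N$. The first difficulty does not disappear in large samples: we show that the limiting size of the angular test can be arbitrarily close to one.

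The natural null model is the matrix elliptical family $X=\Sigma_1^{1/2}Z\Sigma_2^{1/2}$, in which the law of $Z$ is invariant under rotations of the rows and of the columns. Besides the two factors, its nuisance parameter is the entire joint law of the singular values of $Z$. Rescaling $X$ removes only one of these $\min(p,q)$ radial variables. We ask whether a useful test can have exact level over this whole family, and how much power it has to give up.

Our answer is that exact level is possible and, against elliptical alternatives in high dimensions, costs nothing asymptotically. The key fact is elementary. Take two blocks of columns of a single observation and regress the second on the first by ordinary least squares. Under the null, the residual is symmetrically distributed given the first block, whatever the factors and the singular values are. Under a non-separable covariance, the first block helps to predict the residual. This leads to two tests.
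\begin{enumerate}
\item The \emph{residual test} uses one pair of blocks and is calibrated by sign flips.
\item The \emph{coin test} uses all pairs of blocks. Their residuals cannot be flipped simultaneously, so we combine them in a bounded martingale and convert it into a fixed number of exactly fair coin tosses.
\end{enumerate}
Both have exact level under every centered matrix elliptical law, for all $N$, $p$ and $q$ (Theorems~\ref{thm:levelR} and~\ref{thm:levelC}).

For the power analysis we assume that $q\le p$, $q/\log p\to\infty$ and $Nq/p\to\infty$, that the data are Gaussian or vector elliptical, and that the separably whitened scatter $C$ has eigenvalues bounded away from zero and infinity. Let $\delta^2=\|C-I\|_F^2/(pq)$, let $\Phi$ be the standard normal distribution function, and let $z_\alpha=\Phi^{-1}(1-\alpha)$. Our main result, Theorem~\ref{thm:power}, states that the coin test at level $\alpha$ has power
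\begin{equation}\label{eq:envelope}
\Phi\big(N\delta^2/2-z_\alpha\big)+o(1),
\end{equation}
uniformly over these alternatives. No test has larger asymptotic minimax power, even if it only has to hold its level at the standard Gaussian law (Proposition~\ref{prop:lower}). The residual test, with a sufficiently large fixed number of blocks, is consistent whenever $N\delta^2\to\infty$, which is the optimal rate (Theorem~\ref{thm:rate}).

The factors may be arbitrarily ill conditioned. When $p\asymp q$, the sample size may grow arbitrarily slowly. We do not settle whether the maximum likelihood estimator converges under the alternative. We whiten with a variant of it instead, and prove that this variant converges.

Section~\ref{sec:prelim} fixes the models. Section~\ref{sec:residual} develops the residual test, and Section~\ref{sec:art} relates it to earlier work. Section~\ref{sec:coin} contains the coin test and the main theorem, and Section~\ref{sec:disc} discusses limitations. The proofs are in the appendix.

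\section{Preliminaries}\label{sec:prelim}

After transposing if necessary, we assume $2\le q\le p$, and we write $d=pq$. Covariances are operators on $\R^{p\times q}$ with the inner product $\langle X,Y\rangle=\tr(X^\top Y)$. We put $(A\ot B)X=AXB^\top$ and $(X\otimes Y)Z=\langle Y,Z\rangle X$. The Frobenius norm of any array is $\|\cdot\|$, the spectral norm is $\|\cdot\|_\op$, and $\cond(\cdot)$ is the condition number. The orthogonal projection onto the column space of $U$ is $\Pi_U$. MMLE stands for the matrix normal maximum likelihood estimator \citep{dutilleul}.

The null hypothesis is the following model.

\smallskip
\noindent\textbf{Model 1.} $X_n=\Sigma_1^{1/2}Z_n\Sigma_2^{1/2}$ for $n=1,\ldots,N$. The factors are positive definite, the $Z_n$ are independent, and $OZ_nO'\sim Z_n$ for all orthogonal matrices $O$ and $O'$.
\smallskip

The $Z_n$ need not have moments, densities, or a common law. If second moments exist, the covariance of $X_n$ is separable. Power is studied in a second model.

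\smallskip
\noindent\textbf{Model 2.} $X_n=r_n\Sigma^{1/2}G_n$ for $n=1,\ldots,N$. The scatter $\Sigma$ is positive definite, the $G_n$ are i.i.d.\ $\cN(0,I)$, and the $r_n$ are arbitrary positive random variables.
\smallskip

The $r_n$ may depend on the $G_n$. Model 2 thus contains every centered vector elliptical law with no atom at the origin.

For $X\sim\cN(0,\Sigma)$, the equations
\begin{equation}\label{eq:pseudo}
\Sigma_1=q^{-1}\E[X\Sigma_2^{-1}X^\top],\qquad \Sigma_2=p^{-1}\E[X^\top\Sigma_1^{-1}X]
\end{equation}
determine a unique product $\Sigma_1\ot\Sigma_2$, the pseudo-true separable covariance \citep{hoff}. The \emph{core} of $\Sigma$ and the departure from separability are
\[
C=(\Sigma_1\ot\Sigma_2)^{-1/2}\,\Sigma\,(\Sigma_1\ot\Sigma_2)^{-1/2},\qquad \delta=\|C-I\|/\sqrt d .
\]
We have $\delta=0$ exactly when $\Sigma$ is separable. By \eqref{eq:pseudo},
\begin{equation}\label{eq:core}
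\E YY^\top=qI_p\quad\text{and}\quad \E Y^\top Y=pI_q\qquad\text{for }Y\sim\cN(0,C).
\end{equation}
Equivalently, both partial traces of $C-I$ vanish.

\section{The Residual Test}\label{sec:residual}

Both tests are built on the following symmetry.

\begin{lemma}\label{lem:sym}
Let $Z$ be a random matrix with $p$ rows such that $OZ\sim Z$ for every orthogonal $O$. Let $U=AZB$ and $V=AZB'$ for fixed matrices $A$, $B$ and $B'$. Then
\[
\big(U,\,(I-\Pi_U)V\big)\sim\big(U,\,-(I-\Pi_U)V\big).
\]
\end{lemma}

The projection here is the Euclidean one, although $A$ is unknown. Consequently, an error in whitening the data has no effect on the symmetry. It affects only the power.

We reserve the first $n_0$ observations as a pilot sample and compute from them positive definite matrices $P_1$ and $P_2$, which estimate $\Sigma_1^{-1}$ and $\Sigma_2^{-1}$ up to scale. We draw an independent, uniformly distributed orthogonal matrix $W\in\R^{q\times q}$. From now on $n=N-n_0$, and
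\[
Y_t=P_1^{1/2}X_{n_0+t}P_2^{1/2}W,\qquad t=1,\ldots,n.
\]
For an integer $2\le L\le q$, let $k=\lfloor q/L\rfloor$. Split the first $Lk$ columns of a matrix $Y$ into consecutive blocks $Y^{(1)},\ldots,Y^{(L)}\in\R^{p\times k}$.

\begin{definition}\label{def:psi}
For $1\le a<b\le L$, the residual product of $Y$ is
\[
\psi_{ab}(Y)=\frac{pk}{\|U\|^2}\,\big[(I-\Pi_U)V\big]\otimes U,\qquad U=Y^{(a)},\quad V=Y^{(b)},
\]
with $\psi_{ab}(Y)=0$ if $U=0$. We write $h^{ab}_{st}=\langle\psi_{ab}(Y_s),\psi_{ab}(Y_t)\rangle$. The residual statistic is $T_N^{(R)}=\sum_{s<t}h^{12}_{st}$.
\end{definition}

Up to normalization, $h^{ab}_{st}$ is a product of two inner products of $p\times k$ matrices. No covariance tensor is ever formed. The calibration is as follows.
\begin{itemize}
\item For $j=1,\ldots,M$, draw independent fair signs $\varepsilon_1,\ldots,\varepsilon_n$ and compute $T_j^\star=\sum_{s<t}\varepsilon_s\varepsilon_th^{12}_{st}$.
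\item Return $\widehat p^{(R)}=\big(1+\#\{j:T^\star_j\ge T_N^{(R)}\}\big)/(M+1)$.
\end{itemize}

\subsection{Exact Level Control}

\begin{theorem}\label{thm:levelR}
Under Model 1, for any fixed $n_0$ and $L$ and any pilot estimator, $P(\widehat p^{(R)}\le\alpha)\le\alpha$. If ties are broken at random, this probability equals $\lfloor\alpha(M+1)\rfloor/(M+1)$.
\end{theorem}

\subsection{High-dimensional Consistency}

The power results use two assumptions.
\begin{description}
\item[(A1)] $q\le p$, $q/\log p\to\infty$ and $Nq/p\to\infty$.
\item[(A2)] Model 2 holds with $\kappa^{-1}I\preceq C\preceq\kappa I$, for a fixed $\kappa>1$.
\end{description}
For comparison, the MMLE does not exist unless $Nq/p\ge1$. Assumption (A2) places no restriction on $\Sigma_1$ and $\Sigma_2$. We denote by $\cA(\kappa,\tau)$ the set of laws that satisfy (A2) and $N\delta^2\ge\tau$, and we put
\[
m=\min(q,\,Nq/p),\qquad \ell=\max(2,\lceil\log m\rceil).
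\]
Under (A1) we have $N\ge m\to\infty$.

Our pilot estimator runs the flip-flop iteration with new observations in each update. Weights remove the radii $r_n$, and the first two steps provide a starting point that works for arbitrary factors.

\begin{definition}\label{def:pilot}
Let $X^\circ$ consist of the first $q$ rows of $X$, and let $\omega^\circ(X)=|\det X^\circ|^{-2/q}$. Each computation below uses observations that have not been used before.
\begin{enumerate}
\item From $\lceil m^{1/2}\rceil$ observations, compute an MMLE of the matrices $\omega^\circ(X)^{1/2}X^\circ$. Let $P^\circ$ be the inverse of its row factor.
\item From $\lceil m^{1/8}\rceil$ observations, compute $P_2=\big(\sum\omega^\circ(X)X^{\circ\top}P^\circ X^\circ\big)^{-1}$.
\item Perform $\ell^2+1$ rounds of the updates
\[
P_1\leftarrow\Big(\sum\omega(X)XP_2X^\top\Big)^{-1},\qquad P_2\leftarrow\Big(\sum\omega(X)X^\top P_1X\Big)^{-1},
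\]
each sum running over $\lceil m^{1/2}p/q\rceil$ observations. Take $\omega=\omega^\circ$ in the first round. Afterwards take $\omega(X)=1/\tr(P_1XP_2X^\top)$ with the current $P_1$ and $P_2$.
\end{enumerate}
If a step is undefined, return identity matrices. If the scheme would need more than $N/2$ observations, set $n_0=0$ and return identity matrices.
\end{definition}

\begin{proposition}\label{prop:pilot}
Under (A1), $n_0=o(N)$. There is a constant $c_\kappa$ such that, with probability tending to one uniformly under (A2),
\[
\cond\big(P_i^{1/2}\Sigma_iP_i^{1/2}\big)\le1+c_\kappa m^{-1/4},\qquad i=1,2.
\]
\end{proposition}

\begin{theorem}\label{thm:rate}
Assume (A1) and use the pilot of Definition~\ref{def:pilot}. There is a constant $L_0(\kappa)$ such that, for fixed $L\ge L_0(\kappa)$, fixed $M$, $\alpha\ge1/(M+1)$ and any sequence $\tau_N\to\infty$, we have $P(\widehat p^{(R)}\le\alpha)\to1$ uniformly over $\cA(\kappa,\tau_N)$.
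\end{theorem}

\section{Connections to Prior Art}\label{sec:art}

The closest work is that of \citet{masak}. Their consistency theorem for the angular test requires $p\asymp q\asymp\sqrt N$, well conditioned $\Sigma$, $\Sigma_1$ and $\Sigma_2$, a departure $\delta$ bounded away from zero, and convergence of the MMLE. For vector elliptical data, these conditions imply (A1), (A2) and $N\delta^2\asymp N$.

Their angular statistic is $T_N^{(A)}=d\|\widehat S-I/d\|^2$, where $\widehat S$ is the empirical covariance of the observations after MMLE whitening and rescaling to unit norm. They point out that the radii still enter through the MMLE. The next result quantifies this effect.

\begin{proposition}\label{prop:angular}
Fix $p,q\ge2$. Let the data in Model 1 be i.i.d.\ with $Z=rV$, where $V$ is uniform on the unit sphere of $\R^{p\times q}$, and $r>0$ is independent of $V$, has a density, and satisfies $\E r^4<\infty$. Then, as $N\to\infty$,
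\[
\frac{(d+2)N}{2}\,T_N^{(A)}\dto\chi^2_{f_1}+\lambda\chi^2_{f_0},\qquad \lambda=\E\Big(1-\frac{d}{d+2}\,\frac{r^2}{\E r^2}\Big)^2 .
\]
The two chi-squared variables are independent, $f_0=\binom{p+1}2+\binom{q+1}2-2$, and $f_1=\binom{d+1}2-1-f_0$.
\end{proposition}

Gaussian data give $\lambda=2/(d+2)$. The multivariate $t$ law with $\nu>4$ degrees of freedom adds $2d/\{(d+2)(\nu-4)\}$ to this value. Under Gaussian calibration, the limiting size therefore tends to one as $\nu\downarrow4$.

Within the vector elliptical family, the radii can be removed before estimation, as in \citet{tyler}. \citet{kim} use the corresponding angular Gaussian likelihood to test separability. This device does not extend to Model 1, where the law of $X/\|X\|$ still depends on the ratios of the singular values of $Z$. \citet{virta} treat the matrix elliptical family and obtain an asymptotic test for fixed $p$ and $q$ under finite fourth moments. Resampling calibrations were proposed by \citet{aston} and \citet{park}. We know of no earlier separability test that combines a finite-sample level guarantee over Model 1 with a power guarantee.

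Several of our ingredients are classical. Exact inference from left-sphericity goes back to \citet{dawid} and \citet{lauter}, among others, and calibration by random sign flips is a standard group-invariance argument \citep{hemerik}. The residual statistic is modeled on the U-statistics of \citet{chen} and \citet{cai} for testing $\Sigma=I$. \citet{cai} obtained the power \eqref{eq:envelope} in that problem and proved that its rate is optimal. Error bounds for the MMLE under separability are due to \citet{franks} and \citet{heA}, and \citet{sung} cover Gaussian data with a partially isotropic core. Proposition~\ref{prop:pilot} concerns a different estimator and allows every well conditioned core.

\section{The Coin Test}\label{sec:coin}

The residual test loses power in two ways. It looks at a single off-diagonal block of the covariance, and the projection discards a fraction $k/p$ of the dimensions. Using all pairs among many narrow blocks removes both losses. However, Lemma~\ref{lem:sym} applies to one pair at a time, and the sum over pairs need not be symmetric. What survives is that a sum of clipped symmetric terms is bounded and has mean zero. This is enough for an exact calibration.

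\begin{definition}\label{def:coin}
Let $\operatorname{clip}(x)$ be the point of $[-L^{-4},L^{-4}]$ closest to $x$, and put
\[
\xi_t=\sum_{a<b}\operatorname{clip}\Big(\frac{2}{nd}\sum_{s<t}h^{ab}_{st}\Big),\qquad t=1,\ldots,n.
\]
Let $\nu_0=0$. For $i=1,\ldots,L^2$:
\begin{enumerate}
\item Let $\nu_i$ be the first $t\in(\nu_{i-1},n]$ with $|\xi_{\nu_{i-1}+1}+\cdots+\xi_t|>L^{-1}-L^{-2}$. If there is none, let $\nu_i=n$.
\item Put $s_i=\sum_{\nu_{i-1}<t\le\nu_i}\xi_t$, an empty sum being zero.
\item Using fresh randomness, toss a coin $\varepsilon_i\in\{-1,1\}$ that shows $1$ with probability $(1+Ls_i)/2$.
\end{enumerate}
The coin statistic is $T_N^{(C)}=L^{-1}\sum_i\varepsilon_i$. The p-value $\widehat p^{(C)}$ is the probability that a $\mathrm{Binomial}(L^2,1/2)$ variable is at least $\#\{i:\varepsilon_i=1\}$.
\end{definition}

Since $|\xi_t|\le L^{-2}$, we have $|s_i|\le L^{-1}$, so the third step is well defined. Given the whitened data, the test takes $O(LN^2pq+Npq^2)$ operations.

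The construction is a discrete version of the embedding of a martingale in Brownian motion \citep{skorokhod}. It needs no knowledge of the law of the increments. Exact p-values and e-values for composite nulls have been studied in general by \citet{zhang} and \citet{heB}, mainly for nulls generated by finitely many laws.

\begin{theorem}\label{thm:levelC}
Under Model 1, for any fixed $n_0$ and $L$ and any pilot estimator, the coins $\varepsilon_1,\ldots,\varepsilon_{L^2}$ are independent and fair. Hence $P(\widehat p^{(C)}\le\alpha)\le\alpha$, and the usual randomization at the critical value gives size exactly $\alpha$.
\end{theorem}

\begin{theorem}\label{thm:power}
Assume (A1), use the pilot of Definition~\ref{def:pilot}, and take $L=\ell$. For every $\alpha\in(0,1)$ and $\kappa>1$,
\[
\sup\Big|P\big(\widehat p^{(C)}\le\alpha\big)-\Phi\big(N\delta^2/2-z_\alpha\big)\Big|\to0,
\]
where the supremum is over all laws satisfying (A2).
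\end{theorem}

The test does not depend on $\kappa$. To show that its power cannot be improved, we need the lower bound of \citet{cai} with the sharp constant and for the departure $\delta$.

\begin{proposition}\label{prop:lower}
Assume (A1), and fix $\kappa>1$ and $\tau>0$. For any tests that have level $\alpha$ under i.i.d.\ $\cN(0,I)$ data, the smallest power over the Gaussian laws in $\cA(\kappa,\tau)$ is at most $\Phi(\tau/2-z_\alpha)+o(1)$.
\end{proposition}

\begin{corollary}
Assume (A1), and fix $\kappa>1$ and $\tau>0$. The minimax power at level $\alpha$ against $\cA(\kappa,\tau)$ converges to $\Phi(\tau/2-z_\alpha)$, whether the null is the single law $\cN(0,I)$ or all of Model 1. The coin test of Theorem~\ref{thm:power} attains this limit.
\end{corollary}

\section{Discussion}\label{sec:disc}

Under (A1) and (A2), neither the unknown factors nor the unknown law of the singular values reduces the asymptotic minimax power of a separability test, even when the level must be exact in finite samples.

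An unknown common center can be removed by passing to the differences $X_{2j}-X_{2j-1}$, which again follow Model 1. The level remains exact. For i.i.d.\ vector elliptical data, the power results then hold with $\lfloor N/2\rfloor$ in place of $N$. We do not claim the optimal constant in that case.

Our power results concern vector elliptical alternatives. They do not cover $X=\Sigma^{1/2}Z$ with a general matrix spherical $Z$, such as a matrix-$t$ variable, and the optimal power there is open. Moreover, Lemma~\ref{lem:sym} can be applied conditionally on factors that are drawn anew for each observation, independently of $Z$. Both tests therefore treat such mixtures of separable laws as part of the null, even if the covariance of the mixture is not separable.

Finally, both tests are randomized, and the tuning in Theorem~\ref{thm:power} was chosen for the proof. Convergence to \eqref{eq:envelope} may be slow, and we report no simulations. In moderate samples the residual test is the simpler choice. Its level is exact for any block size and any pilot estimator.

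\appendix
\section{Proofs}

We write $x\lesssim y$ if $x$ is at most $y$ times a constant that depends only on $\kappa$. The letter $c$ denotes a positive constant of the same kind. Asymptotic bounds are asserted for large $m$. For a random array $\xi$, we put $\|\xi\|_{L^r}=(\E\|\xi\|^r)^{1/r}$. With the pilot of Definition~\ref{def:pilot}, multiplying an observation by a positive number changes neither test. In Model 2 we may thus take $r_n=1$.

\subsection{Proof of Lemma~\ref{lem:sym} and Theorem~\ref{thm:levelR}}

For a matrix $z$, the reflection $O_z=2\Pi_{zB}-I$ is orthogonal. The map $f(z)=O_zz$ satisfies $f(Oz)=Of(z)$ for all orthogonal $O$. If $O$ is uniformly distributed and independent of $Z$, then
\[
f(Z)\sim f(OZ)=OO_ZZ\sim OZ\sim Z.
\]
Replacing $Z$ by $f(Z)$ leaves $ZB$ unchanged, and hence also $U$ and $\Pi_{ZB}$. It reverses the sign of $(I-\Pi_{ZB})Z$. The range of $A\Pi_{ZB}$ is the column space of $U$, so
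\[
(I-\Pi_U)V=(I-\Pi_U)A(I-\Pi_{ZB})ZB'.
\]
The residual therefore changes sign, which proves the lemma.

Now condition on the pilot sample and on $W$. By the lemma, the arrays $\psi_{12}(Y_t)$ are independent and symmetric. Thus $T_N^{(R)},T_1^\star,\ldots,T_M^\star$ are exchangeable, which gives the theorem.\qed

\subsection{Proof of Proposition~\ref{prop:pilot}}

Since $p/q\le N/m$, the scheme uses $O(\ell^2m^{1/2}p/q)=O(N\ell^2m^{-1/2})=o(N)$ observations.

Write $X=\Sigma_1^{1/2}Y\Sigma_2^{1/2}$ with $Y\sim\cN(0,C)$. The first $q$ rows of $\Sigma_1^{1/2}$ form a matrix $AO$, where $A$ is invertible and $O$ has orthonormal rows. Then $X^\circ=AY^\circ\Sigma_2^{1/2}$, where $Y^\circ=OY$ has a covariance with spectrum in $[\kappa^{-1},\kappa]$. Replace $P^\circ$ by $A^\top P^\circ A$ and $P_i$ by $\Sigma_i^{1/2}P_i\Sigma_i^{1/2}$. Up to scalars, the new matrices follow Definition~\ref{def:pilot} with $(Y,Y^\circ)$ in place of $(X,X^\circ)$. It suffices to bound their condition numbers.

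We use one concentration bound repeatedly. Let $Y_1,\ldots,Y_j$ be i.i.d.\ centered Gaussian $a\times b$ matrices whose covariance has spectrum in $[\kappa^{-1},\kappa]$, and let $jb\ge a$. For fixed $B\succeq0$, put $\Psi(B)=b^{-1}\E Y_1BY_1^\top$. Then
\begin{equation}\label{eq:Psi}
\kappa^{-1}\frac{\tr B}{b}I\preceq\Psi(B)\preceq\kappa\frac{\tr B}{b}I,\qquad
\Big\|\frac1{jb}\sum_iY_iBY_i^\top-\Psi(B)\Big\|_\op\lesssim\|B\|_\op\sqrt{\frac a{jb}},
\end{equation}
the second bound holding with probability at least $1-2e^{-a}$. It follows by applying the Hanson--Wright inequality to each vector in a $1/4$-net of the unit sphere of $\R^a$ \citep[Chapters 4 and 6]{vershynin}.

\emph{The weights $\omega^\circ$.} We have $|\det Y^\circ|^{2/q}\le\|Y^\circ\|^2/q\lesssim q$, except with probability $e^{-cq}$. For a lower bound, write $|\det Y^\circ|$ as the product of the distances of each column from the span of the earlier ones. Given the earlier columns, column $i$ is Gaussian with covariance at least $\kappa^{-1}I$. Its distance is thus stochastically larger than $\kappa^{-1/2}\chi_{q-i+1}$. As $\E\chi_i^{-1/2}\lesssim i^{-1/4}$, we obtain $\E|\det Y^\circ|^{-1/2}\le(cq)^{-q/4}$. Markov's inequality gives $|\det Y^\circ|^{2/q}\gtrsim q$, except with probability $e^{-q}$. Only $O(p)$ such weights occur, and $q/\log p\to\infty$. After multiplying them by $q$, we may assume that they all lie between two positive constants.

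\emph{Step 1.} Let $j_0=\lceil m^{1/2}\rceil$, $s=\lceil m^{-1/4}q\rceil$, $s'=\lceil q/2\rceil$ and $t=\lceil q/4\rceil$. For orthogonal projections $\Pi$ and $\Pi'$, put $e(\Pi,\Pi')=j_0^{-1}\sum\|\Pi Y^\circ\Pi'\|^2$, summing over the observations of this step. We claim that, with probability tending to one,
\begin{equation}\label{eq:energy}
e(I,I)\lesssim q^2,\qquad e(\Pi,\Pi')\gtrsim st\quad\text{for all $\Pi,\Pi'$ of ranks $s,t$}.
\end{equation}
The first bound is a chi-squared tail bound. For a fixed pair, the same kind of bound gives $e(\Pi,\Pi')\ge st/(2\kappa)$, except with probability $\exp(-cj_0st)\le\exp(-cm^{1/4}q^2/4)$. Moving both projections by at most $\epsilon$ in spectral norm changes $e^{1/2}$ by at most $2\epsilon\,e(I,I)^{1/2}$. So it suffices to take a union bound over an $\epsilon$-net of pairs, with $\epsilon$ a small multiple of $m^{-1/8}$. Such a net has $\exp(O(q^2\log m))$ elements, and \eqref{eq:energy} follows.

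The unweighted MMLE of $j_0\ge4$ square matrices exists uniquely almost surely \citep{drton}. Its criterion $\sum\tr(PY^\circ P'Y^{\circ\top})$ is geodesically convex on pairs with unit determinants, and is therefore coercive. Positive weights preserve coercivity, so the weighted MMLE exists.

Let $\lambda_i$ and $\lambda'_j$ be the decreasingly ordered eigenvalues of its inverse row and column factors, with eigenvectors $u_i$ and $v_j$. By the likelihood equations, the nonnegative array
\[
\lambda_i\lambda_j'\;j_0^{-1}\sum\omega^\circ\,(u_i^\top Y^\circ v_j)^2,\qquad 1\le i,j\le q,
\]
has all row and column sums equal to $q$. Its total over $i\le s$, $j\le t$ is at most $sq$, so \eqref{eq:energy} gives $\lambda_s\lambda'_t\lesssim1$. Its total over $i\ge s'$, $j\ge t$ is at least $q^2/2-q^2/4$, so \eqref{eq:energy} gives $\lambda_{s'}\lambda_t'\gtrsim1$. Hence $\lambda_s\lesssim\lambda_{s'}$.

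\emph{Step 2.} Scale $P^\circ$ so that $\lambda_{s'}=1$. Then $P^\circ$ dominates a projection of rank $s'$. It is dominated by a constant multiple of $I$ plus a positive semidefinite matrix of rank less than $s$. Let $j_1=\lceil m^{1/8}\rceil$, and apply \eqref{eq:Psi} to the projection and to $I$. All eigenvalues of $P_2^{-1}$ are then $\gtrsim j_1q$, and all but at most $j_1s=o(q)$ of them are $\lesssim j_1q$. Therefore $\|P_2\|_\op\lesssim q^{-1}\tr P_2$.

\emph{Step 3.} By the last bound and \eqref{eq:Psi}, the first round yields $P_1$ and then $P_2$ with bounded condition numbers. For the later rounds we use a contraction argument of Doeblin type. By \eqref{eq:core}, $\Psi(I)=I$, both for $Y$ and for $Y^\top$. Let $B\succ0$ have smallest, average and largest eigenvalues $\beta_-$, $\bar\beta$ and $\beta_+$. Applying the lower bound in \eqref{eq:Psi} to $B-\beta_-I$ and to $\beta_+I-B$ gives
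\[
\{\beta_-+(\bar\beta-\beta_-)/\kappa\}I\preceq\Psi(B)\preceq\{\beta_+-(\beta_+-\bar\beta)/\kappa\}I.
\]
Thus $\cond\Psi(B)-1\le(1-\kappa^{-1})(\cond B-1)$.

As long as $P_1$ and $P_2$ have bounded condition numbers, the Hanson--Wright inequality shows that $\tr(P_1YP_2Y^\top)$ is within a factor $1+O(q^{-1/2})$ of its conditional mean, except with probability $2e^{-p}$. The relative sampling error in \eqref{eq:Psi} is $O(m^{-1/4})$. An update with input $B$ and output $B'$ consequently satisfies
\[
\cond B'-1\le(1-\kappa^{-1})(\cond B-1)+O(m^{-1/4}).
\]
By induction the condition numbers stay bounded, and after $\ell^2$ rounds they are $1+O(m^{-1/4})$. The failure probabilities of this step add up to $O(\ell^2pe^{-p}+\ell^2e^{-q})=o(1)$.\qed

\subsection{Moments of the Residual Products}

Condition on $W$ and on a pilot sample for which the conclusion of Proposition~\ref{prop:pilot} holds. Take polar decompositions of $P_i^{1/2}\Sigma_i^{1/2}$. After a common rescaling, the $Y_t$ are i.i.d.\ $\cN(0,\Omega)$ with
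\begin{equation}\label{eq:Omega}
\Omega=K^{1/2}(I+H)K^{1/2},\qquad K=K_1\ot K_2,\qquad\|K_i-I\|_\op\le\eta:=c_\kappa m^{-1/4}.
\end{equation}
Here $H$ is $C-I$ conjugated by $O_1\ot W^\top O_2$, where the orthogonal matrices $O_i$ do not depend on $W$. Both partial traces of $H$ vanish, $\|H\|^2=d\delta^2$, and the spectrum of $\Omega$ lies in $[(2\kappa)^{-1},2\kappa]$. We write $H_{ba}$ for the part of $H$ that maps column block $a$ to column block $b$, and similarly for other operators.

\begin{lemma}\label{lem:rot}
Each of the following holds with probability tending to one over $W$, uniformly in $C$, $O_1$ and $O_2$.
\begin{enumerate}
\item[(i)] If $L=\ell$, then $(1-L^{-1/2})\|H\|^2\le2\sum_{a<b}\|H_{ba}\|^2\le\|H\|^2$.
\item[(ii)] If $L$ is fixed, then $\|H_{21}\|\ge\|H\|/(2L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fixing the two row indices of $H$ leaves a $q\times q$ matrix $W^\top BW$ with $\tr B=0$. Each of its diagonal entries has second moment at most $2\|B\|^2/q^2$. The off-diagonal entries have a common second moment, which thus lies between $(1-2/q)\|B\|^2/q^2$ and $2\|B\|^2/q^2$.

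The blocks with $a\ne b$ miss at most $q^2/L+2Lq$ entries. For $L=\ell$, the expected part of $\|H\|^2$ that they miss is $O(\|H\|^2/L)$. Markov's inequality and the self-adjointness of $H$ give (i).

For fixed $L$, we get $\E\|H_{21}\|^2\ge(1-o(1))\|H\|^2/L^2$. The map $W\mapsto\|H_{21}\|$ is $2\|H\|$-Lipschitz and is unchanged if a column of $W$ changes sign. The Poincar\'e inequality on $SO(q)$ \citep[Chapter 5]{meckes} bounds its variance by $O(\|H\|^2/q)$. This gives (ii).
\end{proof}

Let $\psi=(\psi_{ab}(Y))_{a<b}$ for $Y\sim\cN(0,\Omega)$. Denote its mean by $\mu=(\mu_{ab})$ and its covariance by $\Lambda$.

\begin{lemma}\label{lem:mom}
Assume \eqref{eq:Omega} and $4\le L\le\ell$.
\begin{enumerate}
\item[(i)] $\|\psi_{ab}\|_{L^4}\lesssim pk$ and $\|\langle\psi_{ab}-\mu_{ab},B\rangle\|_{L^4}\lesssim\|B\|$ for every fixed $B$. Consequently $\|\psi\|_{L^4}\lesssim d$, $\|\langle\psi-\mu,B\rangle\|_{L^4}\lesssim L\|B\|$ and $\|\Lambda\|_\op\lesssim L^2$.
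\item[(ii)] $\|\mu_{ab}-H_{ba}\|\lesssim L^{-1/2}\|H_{ba}\|+\eta\|H\|$.
\item[(iii)] If $L=\ell$ and $\delta\le N^{-1/4}$, then $\tr\Lambda^2=(1+o(1))d^2/2$.
\end{enumerate}
\end{lemma}

The error in (ii) is proportional to the signal. This is why the pilot error $\eta$ may be much larger than the departure $\delta$ that we wish to detect.

\begin{proof}
Let $U=Y^{(a)}$ and $V=Y^{(b)}$, and let $\sigma$ be the smallest singular value of $U$. Put
\[
\rho=\frac{\sqrt{pk}}{\|U\|},\qquad F=\rho(I-\Pi_U)V,\qquad G=\rho U,\qquad R=1+\frac{\sqrt p+\|V\|_\op}{\sigma}.
\]
Then $\psi_{ab}=F\otimes G$, $\rho\le R$, $\|G\|=\sqrt{pk}$ and $\|F\|\le R\sqrt{pk}$.

Every fixed moment of $R$ is bounded for large $p$. Indeed, a net argument shows that $\|U\|_\op$ and $\|V\|_\op$ exceed $x\sqrt p$ with probability at most $e^{-cpx^2}$ when $x$ is large. For a unit vector $v$, we have $P(\|Uv\|\le2x\sqrt p)\le(x/c)^p$. Taking an $x^2$-net of the unit sphere of $\R^k$ and using $k\le p/4$, we find that, for small $x$ and some $c'>0$,
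\[
P(\sigma\le x\sqrt p)\le e^{-cp/x^2}+(3/x^2)^k(x/c)^p\le(x/c')^{p/2}.
\]

(i) Let $U^+$ be the pseudoinverse of $U$. In a direction $\dot U$, the derivative of $\Pi_U$ is $(I-\Pi_U)\dot UU^+$ plus its transpose, and so has norm at most $2\|\dot U\|/\sigma$. The derivative of $\rho$ is at most $\rho\|\dot U\|/\|U\|$ in absolute value. Hence the Jacobians of $F$ and $G$ have spectral norm at most $4R^2$. Both maps are smooth outside the set where $U$ is rank deficient, which has codimension at least two.

We may thus use the Gaussian Poincar\'e inequality $\|f-\E f\|_{L^r}\lesssim\|\nabla f\|_{L^r}$ for $r=4,8$ \citep{pisier}. The maps $F$ and $G$ are odd, so they have mean zero, and $\|\langle F,x\rangle\|_{L^8}+\|\langle G,x\rangle\|_{L^8}\lesssim\|x\|$ for fixed $x$. Applying this to the rows and columns of an operator $B$ gives $\|BG\|_{L^8}+\|B^\top F\|_{L^8}\lesssim\|B\|$. The gradient of $\langle\psi_{ab},B\rangle=\langle F,BG\rangle$ has norm at most $4R^2(\|BG\|+\|B^\top F\|)$. A second use of the Poincar\'e inequality proves the bound for one pair. The bounds for $\psi$ follow by summing over fewer than $L^2$ pairs. So far we have used only the bounds on the spectrum of $\Omega$.

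(ii) Let $\Theta=(K_2)_{aa}^{-1}(K_2)_{ab}$ and $V_0=V-U\Theta$. Then $\|\Theta\|_\op\lesssim\eta$ and $(I-\Pi_U)V_0=(I-\Pi_U)V$. Write $\Omega=K+H'$, so that $\|H'-H\|\lesssim\eta\|H\|$. By the choice of $\Theta$, the term $K$ contributes nothing to $D=\E[V_0\otimes U]$. Therefore
\begin{equation}\label{eq:D}
D=H'_{ba}-(I\ot\Theta^\top)H'_{aa},\qquad\|D-H_{ba}\|\lesssim\eta\|H\|.
\end{equation}
We have $\E[V_0\mid U]=\Gamma U$ for the operator $\Gamma=D\Omega_{aa}^{-1}$, and $\|\Gamma\|\lesssim\|D\|$. For $\|B\|=1$,
\[
\langle\mu_{ab}-D,B\rangle=\E\big[(\rho^2-1)\langle\Gamma U,BU\rangle\big]-\E\big[\rho^2\langle\Pi_U(\Gamma U),BU\rangle\big].
\]

By \eqref{eq:core} and \eqref{eq:Omega}, $\E\|U\|^2=pk(1+O(\eta))$. The $L^4$ norm of $\|U\|^2-\E\|U\|^2$ is $\lesssim\sqrt{pk}$. Hence $\|\rho^2-1\|_{L^2}\lesssim\eta+(pk)^{-1/2}$. Since $\|\Gamma U\|_{L^4}\lesssim\|D\|$ and $\|BU\|_{L^4}\lesssim1$, the first term is $\lesssim(\eta+(pk)^{-1/2})\|D\|$ in absolute value.

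Next, $\|\Pi_U(\Gamma U)\|\le\|U^\top(\Gamma U)\|/\sigma$. By H\"older's inequality, the second term is $\lesssim p^{-1/2}\|U^\top(\Gamma U)\|_{L^2}$ in absolute value. Entry $(i,j)$ of $U^\top(\Gamma U)$ is a Gaussian quadratic form with variance $\lesssim\|\Gamma_j\|^2$, where $\Gamma_j$ is the part of $\Gamma$ that produces column $j$. These variances add up to $\lesssim k\|D\|^2$. The mean of the matrix is $\E U^\top V_0$, which up to transposition is the partial trace of $D$ over the row index. That partial trace vanishes on $H_{ba}$ and increases norms by a factor of at most $\sqrt p$. By \eqref{eq:D}, the mean has norm $\lesssim\sqrt p\,\eta\|H\|$.

Altogether, $\|\mu_{ab}-D\|\lesssim(\eta+\sqrt{k/p})\|D\|+\eta\|H\|$. Now use \eqref{eq:D} and $k/p\le1/L$.

(iii) Primes denote independent copies, so $\tr\Lambda^2=\E\langle\psi-\mu,\psi'-\mu\rangle^2$. First take $Y^0\sim\cN(0,I)$ and $\psi^0=\psi(Y^0)$, which has mean zero by Lemma~\ref{lem:sym}. Changing the sign of one column block changes the sign of $\psi^0_{ab}$ exactly when that block is $a$ or $b$. The variables $\langle\psi^0_{ab},\psi^{0\prime}_{ab}\rangle$ are therefore uncorrelated. Given $U$ and $U'$, the inner product of the two residuals has second moment
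\[
k\tr\{(I-\Pi_U)(I-\Pi_{U'})\}\in[k(p-2k),\,kp].
\]
Also $\E[\rho^4\rho'^4\langle U,U'\rangle^2]=(pk)^3/(pk-2)^2$. Hence
\[
\E\langle\psi^0,\psi^{0\prime}\rangle^2=(1+o(1))\tbinom L2(pk)^2=(1+o(1))d^2/2.
\]

In general, couple $Y=\Omega^{1/2}Y^0$, so that $\|Y-Y^0\|_{L^4}\lesssim(\eta+\delta)\sqrt d$. Each point $(1-x)Y^0+xY$ of the segment between them is Gaussian, with the same spectral bounds as $\Omega$. Almost surely the segment avoids the singular set of codimension at least two. The Jacobian of $\psi_{ab}$ has spectral norm at most $8R^3\sqrt{pk}$. Integration along the segment gives $\|\psi-\psi^0\|_{L^2}\lesssim Ld(\eta+\delta)$. We now replace the two arguments of the inner product one at a time and use the covariance bound in (i):
\[
\big\|\langle\psi-\mu,\psi'-\mu\rangle-\langle\psi^0,\psi^{0\prime}\rangle\big\|_{L^2}\lesssim L^2d(\eta+\delta)\lesssim\ell^2m^{-1/4}d=o(d).\qedhere
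\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

Condition on the events of Proposition~\ref{prop:pilot} and Lemma~\ref{lem:rot}(ii). If $L_0(\kappa)$ is large enough, Lemma~\ref{lem:mom}(ii) gives $\|\mu_{12}\|\ge\delta\sqrt d/(5L)$. Thus $n\|\mu_{12}\|^2/d\to\infty$. By Lemma~\ref{lem:mom}(i), the covariance of $\psi_{12}$ has spectral norm $\lesssim1$ and trace $\lesssim d^2$. The Hoeffding decomposition yields
\[
\E T_N^{(R)}=\tbinom n2\|\mu_{12}\|^2,\qquad \operatorname{Var}T_N^{(R)}\lesssim n^3\|\mu_{12}\|^2+n^2d^2,
\]
\[
\E(T_j^\star)^2=\sum_{s<t}\E(h^{12}_{st})^2\lesssim n^2\big(d^2+\|\mu_{12}\|^4\big).
\]
The last two quantities are $o\big((\E T_N^{(R)})^2\big)$, uniformly over the class. By Chebyshev's inequality, $T_N^{(R)}$ exceeds all $M$ simulated values with probability tending to one.\qed

\subsection{Proof of Proposition~\ref{prop:angular}}

By equivariance, assume $\Sigma_1=I$, $\Sigma_2=I$ and $\E r^2=d$. Put $w_j=r_j^2/d$ and $D_j=d\,V_j\otimes V_j-I$. The $D_j$ are centered. Their covariance is $2d/(d+2)$ times the identity on the space of traceless self-adjoint operators. Let $\Pi$ project onto the $f_0$-dimensional subspace of operators $A\ot I+I\ot B$ with $A$ and $B$ symmetric and traceless.

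The sample covariance is $N^{-1}\sum_j w_j(D_j+I)$. Linearizing the likelihood equations at the identity shows that the MMLE, scaled to unit determinant, is $I+E+o_p(N^{-1/2})$ with $E=N^{-1}\sum_j w_j\Pi D_j$ \citep[cf.][Theorem 8]{virta}. Whitening and rescaling change $V\otimes V$ by
\[
-\tfrac12(EV\otimes V+V\otimes EV)+\langle V,EV\rangle\,V\otimes V+o_p(N^{-1/2}),
\]
uniformly on the sphere. For fixed traceless $E$, the linear part has mean $-E/(d+2)$. The law of large numbers now gives
\[
d\widehat S-I=\frac1N\sum_j\Big\{(D_j-\Pi D_j)+\Big(1-\frac{d\,w_j}{d+2}\Big)\Pi D_j\Big\}+o_p(N^{-1/2}).
\]
The two parts of each summand are orthogonal. They are also uncorrelated, because $w_j$ is independent of $D_j$. Since $T_N^{(A)}=\|d\widehat S-I\|^2/d$, the central limit theorem completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:levelC}}

Let $\mathcal F_t$ be generated by the pilot sample, $W$ and $Y_1,\ldots,Y_t$. By Lemma~\ref{lem:sym}, each variable
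\[
\sum_{s<t}h_{st}^{ab}=\Big\langle\sum_{s<t}\psi_{ab}(Y_s),\,\psi_{ab}(Y_t)\Big\rangle
\]
is symmetric given $\mathcal F_{t-1}$. Clipping is odd and bounded, so $\E[\xi_t\mid\mathcal F_{t-1}]=0$. The $\nu_i$ are bounded stopping times, and optional stopping gives $\E[s_i\mid\mathcal F_{\nu_{i-1}}]=0$.

Let $J$ be a nonempty set of indices with largest element $j$. Conditioning first on $\mathcal F_n$ and then on $\mathcal F_{\nu_{j-1}}$, we obtain
\[
\E\prod_{i\in J}\varepsilon_i=L^{|J|}\,\E\prod_{i\in J}s_i=0.
\]
These moments characterize the uniform law on $\{-1,1\}^{L^2}$.\qed

\subsection{Proof of Theorem~\ref{thm:power}}

Take any sequence of laws satisfying (A2). Condition on any pilot samples and rotations for which the conclusions of Proposition~\ref{prop:pilot} and Lemma~\ref{lem:rot}(i) hold. Since $L\eta\to0$ and $n/N\to1$, Lemma~\ref{lem:mom}(ii) gives
\[
\theta:=n\|\mu\|^2/d=(1+o(1))N\delta^2/2.
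\]
In particular $\theta\lesssim n$. The critical value for $T_N^{(C)}$ tends to $z_\alpha$. By passing to subsequences, it suffices to prove two statements: if $\theta\to\infty$, then $T_N^{(C)}\pto\infty$; and if $\theta\to\theta_0<\infty$, then $T_N^{(C)}\dto\cN(\theta_0,1)$. We use repeatedly that every power of $L=\ell$ is negligible compared with $n$ and with $d$.

\emph{Decomposition.} Let $\psi_t=\psi(Y_t)$, $S_t=\psi_1+\cdots+\psi_t$ and $\bar S_t=S_t-t\mu$. Without clipping, $\xi_t$ would equal $u_t+v_t+\zeta_t$, where
\[
u_t=\frac{2(t-1)\theta}{n^2},\qquad v_t=\frac{2}{nd}\langle\mu,\bar S_{t-1}\rangle,\qquad\zeta_t=\frac2{nd}\langle\psi_t-\mu,S_{t-1}\rangle.
\]
Define the drift $A_t=\sum_{s\le t}u_s=\theta t(t-1)/n^2$ and the martingale $\cM_t=\sum_{s\le t}\zeta_s$. Let $n_*$ be the first $t\le n$ with $A_t\ge2L$, and let $n_*=n$ if there is none. As $u_t\lesssim1$, we have
\[
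A_{n_*}\le3L,\qquad\theta n_*^2/n^2\le4L,\qquad n_*\|\mu\|\le2\sqrt{Lnd}.
\]

By independence and Lemma~\ref{lem:mom}(i), $\|\bar S_t\|_{L^4}\lesssim d\sqrt t$ and $\|\langle\mu,\bar S_t\rangle\|_{L^4}\lesssim L\|\mu\|\sqrt t$. For $t\le n_*$ it follows that $\|S_t\|_{L^4}\lesssim d\sqrt n$, and hence
\begin{equation}\label{eq:small}
u_t+\|v_t\|_{L^4}+\|\zeta_t\|_{L^4}\lesssim\frac{L}{\sqrt n},\qquad\sum_{t\le n_*}\|v_t\|_{L^4}\lesssim\frac{L^{3/2}}{\sqrt d}\to0.
\end{equation}
The first bound also holds for the contribution of each single pair $(a,b)$. By Markov's inequality, the probability that any clipping occurs up to time $n_*$ is $\lesssim nL^2\cdot L^{16}\cdot L^4/n^2\to0$.

Put $\gamma=2\tr\Lambda^2/d^2$. Lemma~\ref{lem:mom}(i) gives $\gamma\lesssim L^2$. For $t\le n_*$,
\begin{equation}\label{eq:var}
\E\sum_{s\le t}\zeta_s^2=\frac4{n^2d^2}\sum_{s<t}\big\{s\tr\Lambda^2+s^2\langle\mu,\Lambda\mu\rangle\big\}\le\gamma\frac{t^2}{n^2}+O\Big(\frac{L^3}d\Big).
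\end{equation}
If $\delta\le N^{-1/4}$, then $\gamma=1+o(1)$ by Lemma~\ref{lem:mom}(iii). Otherwise $\theta\gtrsim\sqrt n$, so $\gamma L/\theta=o(1)$. In both cases $\gamma n_*^2/n^2=O(1)$, and $\gamma/\theta\to0$ whenever $\theta\to\infty$. By \eqref{eq:var} and Doob's inequality, $\sum_{t\le n_*}\zeta_t^2$ and $\max_{t\le n_*}|\cM_t|$ are $O_p(1)$.

\emph{The coins.} Let $\nu=\nu_{L^2}$. By construction, $|\xi_1+\cdots+\xi_t|\le L$ for all $t\le\nu$. If $n_*<n$, then $\xi_1+\cdots+\xi_{n_*}\ge2L-O_p(1)$. So $\nu\le n_*$ with probability tending to one, and
\begin{equation}\label{eq:sum}
\sum_is_i=A_\nu+\cM_\nu+o_p(1).
\end{equation}

For $\nu_{i-1}<t\le\nu_i$, let $g_t=\sum_{\nu_{i-1}<s<t}\xi_s$, and let $g_t=0$ for $t>\nu$. The sequence $g_t$ is predictable, $|g_t|\le1/L$, and
\[
\sum_is_i^2=\sum_{t\le\nu}\xi_t^2+2\sum_{t\le\nu}g_t\xi_t.
\]
The martingale $\sum_{t\le n_*}g_t\zeta_t$ has second moment $O(L^{-2})$. By \eqref{eq:small}, both $\sum_{t\le n_*}|v_t|$ and $\sum_{t\le n_*}(u_t+v_t)^2$ are $o_p(1)$. With the Cauchy--Schwarz inequality, this gives
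\begin{equation}\label{eq:squares}
\Big|\sum_is_i^2-\sum_{t\le\nu}\zeta_t^2\Big|\le2A_\nu/L+o_p(1).
\end{equation}
If $\nu<n$, then every segment ended by crossing the threshold, so
\begin{equation}\label{eq:full}
(1-1/L)^2\le\sum_is_i^2\le1.
\end{equation}
Finally, by the way the coins are tossed,
\begin{equation}\label{eq:round}
\E\Big[\Big(T_N^{(C)}-\sum_is_i\Big)^2\,\Big|\,\mathcal F_n\Big]=1-\sum_is_i^2.
\end{equation}

\emph{The case $\theta\to\infty$.} Fix $x>0$, and let $t_x$ be the last $t\le n$ with $A_t\le x$. Eventually $t_x<n_*$, and $\theta t_x^2/n^2=O(1)$. By \eqref{eq:var} and $\gamma/\theta\to0$, we have $\sum_{t\le t_x}\zeta_t^2=o_p(1)$. On the event $A_\nu\le x$ we have $\nu\le t_x<n$. There, \eqref{eq:squares} gives $\sum_i s_i^2=o_p(1)$, while \eqref{eq:full} also applies. This event must therefore have vanishing probability. Thus $A_\nu\pto\infty$, and \eqref{eq:sum} and \eqref{eq:round} give $T_N^{(C)}\pto\infty$.

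\emph{The case $\theta\to\theta_0$.} Now $n_*=n$ eventually, and $\gamma\to1$. The conditional variance of $\zeta_t$ is $4(nd)^{-2}\langle S_{t-1},\Lambda S_{t-1}\rangle$. As in \eqref{eq:var}, replacing $S_{t-1}$ by $\bar S_{t-1}$ changes the sum of these variances by $o_p(1)$. The variable $\langle\bar S_t,\Lambda\bar S_t\rangle$ has mean $t\tr\Lambda^2$, and its variance is at most
\[
t\|\Lambda\|_\op^2\,\E\|\psi-\mu\|^4+2t^2\tr\Lambda^4\lesssim L^4(nd^4+n^2d^2)=o(n^2d^4).
\]
For each $x\in[0,1]$, the conditional variances up to time $xn$ therefore add up to $x^2+o_p(1)$. By \eqref{eq:small}, $\sum_t\E\zeta_t^4\lesssim L^4/n\to0$. The martingale central limit theorem \citep[Corollary 3.1]{hall} gives $\cM_n\dto\cN(0,1)$. The same fourth moment bound gives $\sum_{t\le xn}\zeta_t^2\pto x^2$, and by monotonicity this convergence is uniform in $x$.

Now \eqref{eq:squares} reads $\sum_is_i^2=(\nu/n)^2+o_p(1)$. Either $\nu=n$ or \eqref{eq:full} holds. Hence $\nu/n\pto1$ and $\sum_is_i^2\pto1$. Doob's inequality on the last $\epsilon n$ steps, with $\epsilon\downarrow0$, shows that $\cM_n-\cM_\nu=o_p(1)$. By \eqref{eq:sum} and \eqref{eq:round},
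\[
T_N^{(C)}=\theta_0+\cM_n+o_p(1)\dto\cN(\theta_0,1).
\]
This completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}

We put a Gaussian prior on a triangular factor of $\Sigma$ and reveal the coordinates one at a time. \citet{bubeck} use a similar sequential conditioning for Wishart matrices. Fix $\tau'>\tau$, let $\beta=\tau'/(Nd)$, and order the $d$ entries of a matrix arbitrarily. Let $B\in\R^{d\times d}$ be strictly lower triangular with i.i.d.\ $\cN(0,\beta)$ entries, and put
\[
\Sigma=(I-B)^{-1}\Delta(I-B)^{-\top},\qquad\Delta=\operatorname{diag}\big(1-(i-1)\beta\big)_{i\le d}.
\]

\emph{The prior concentrates on $\cA(\kappa,\tau)$.} We have $\|B\|_\op=O_p(N^{-1/2})$. Hence $\Sigma=I+B+B^\top$ up to a remainder of spectral norm $O_p(N^{-1})$. Normalize the factors by $\tr\Sigma_2^{-1}=q$. The first equation in \eqref{eq:pseudo} gives $\|\Sigma_1-I\|_\op=O_p(N^{-1/2})$, and the second then gives the same bound for $\Sigma_2$. In particular, $\|C-I\|_\op\pto0$.

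Consider the $d(p-1)(q-1)$ covariance entries that link positions in different rows and different columns. On these entries, $\Sigma_1\ot\Sigma_2$ agrees with $(\Sigma_1-I)\ot(\Sigma_2-I)$, whose Frobenius norm is $O_p(\sqrt d/N)$. On the same entries, $B+B^\top$ has squared norm $(1+o_p(1))\tau'd/N$. Thus $\|\Sigma-\Sigma_1\ot\Sigma_2\|^2\ge(1-o_p(1))\tau'd/N$, and $N\delta^2\ge\tau'-o_p(1)$.

\emph{The likelihood ratio.} Let $x_i\in\R^N$ collect entry $i$ of the $N$ observations. Under the mixture over $B$, the law of $x_i$ given $x_1,\ldots,x_{i-1}$ is $\cN(0,I+E_i)$, where
\[
E_i=\beta\sum_{j<i}(x_jx_j^\top-I).
\]
With $F_i=I-(I+E_i)^{-1}$, the log likelihood ratio of the mixture against the null is
\begin{equation}\label{eq:llr}
\frac12\sum_i\big(x_i^\top F_ix_i-\tr F_i\big)+\frac12\sum_i\big\{\tr F_i+\log\det(I-F_i)\big\}.
\end{equation}
Under the null, the $x_i$ are i.i.d.\ standard normal. Expanding the square gives
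\[
\E\|E_i\|^2=\beta^2(i-1)N(N+1),\qquad\operatorname{Var}\|E_i\|^2=O\big(\beta^4(d^2N^2+dN^3)\big).
\]
It follows that $\sum_i\|E_i\|^2\pto\tau'^2/2$. Doob's inequality gives $\max_i\|E_i\|^2=O_p(1/d)$. Both statements carry over to the $F_i$.

The second term of \eqref{eq:llr} thus tends to $-\tau'^2/8$. The first term is a martingale with total conditional variance $\frac12\sum_i\|F_i\|^2\pto\tau'^2/4$. Its conditional fourth moments add up to $O(\sum_i\|F_i\|^4)=o_p(1)$. Hence \eqref{eq:llr} converges in law to $\cN(-\tau'^2/8,\tau'^2/4)$.

By the Neyman--Pearson lemma and Le Cam's third lemma, the average power of a level $\alpha$ test under the prior is at most $\Phi(\tau'/2-z_\alpha)+o(1)$. The prior gives $\cA(\kappa,\tau)$ probability tending to one, so the smallest power over its Gaussian members obeys the same bound. Letting $\tau'\downarrow\tau$ completes the proof.\qed

\end{document}
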